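# Two-point deterministic equivalence for rotationally invariant noise: a sharp dimension-free error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove the two-point deterministic equivalence of Atanasov, Bordelon, Zavatone-Veth, Paquette and Pehlevan at finite size, for every positive semidefinite rotationally invariant noise matrix. No assumption is made on norms, ranks or condition numbers, and the two complex ridges may have arbitrarily different sizes. Once a crossed term is added to the planar formula, the relative error is $O(n^{-1/2}+N^{-1})$, where $N$ is the dimension and $n$ is an explicit effective sample size. This rate is optimal. We also bound the fluctuations and obtain error bounds for gradient flow that hold at all times.

## 1. Introduction

Linear models with power-law spectra reproduce many features of neural scaling laws [2, 3]. Their learning curves are computed from deterministic equivalents, which are then used where condition numbers diverge and the training time grows with the model size. Additive asymptotic estimates say little there, because the risk itself tends to zero.

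Atanasov et al. [1] showed that these curves are governed by the two-point resolvent
$$\mathcal G=(\lambda+AB)^{-1}M(\lambda'+BA)^{-1},\tag{1.1}$$
where $A,M$ are deterministic and $B$ is a general rotationally invariant matrix. They derived an equivalent by summing planar diagrams. They conjectured that the resulting formulas remain accurate in dimension-free settings and left error bounds open.

Rigorous work falls into two groups. The first concerns covariance matrices of independent samples. Dimension-free equivalents at one real ridge were proved in [4, 5]. Lin and Pan [6] and Stark and Dörnemann [7] treat two resolvents in the proportional regime, and Cheng [8] obtains dimension-free bounds for mixed resolvents. These arguments use the independence of the samples, which a general $B$ does not offer.

The second group allows general invariant noise. The closest results are the first- and second-order equivalents for free sketches in [9, 10], which are asymptotic and involve a single ridge. The quantitative results in [12–15] concern one resolvent. In particular, the local law of Ding and Ji [14] for $AB$ assumes spectra that are bounded above and below and have regular limiting densities.

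In this work we treat (1.1) for arbitrary spectra. For $\lambda=\lambda'>0$, our main result (Theorem 7) gives an explicit matrix $\mathcal D$, an explicit number $n$ and a universal constant $C$ with the following property. If $n\ge C$, then for every $M\succeq0$,
$$(1-C\varepsilon)\,\mathcal D\preceq\mathbb E\,\mathcal G\preceq(1+C\varepsilon)\,\mathcal D,\qquad \varepsilon=n^{-1/2}+N^{-1}.$$
The theorem also covers distinct complex ridges, uniformly in their ratio. To our knowledge, it is the first dimension-free error bound for (1.1) with general invariant noise.

The paper is organized as follows.

- Section 2 defines $n$ and expresses the resolvent through a scattering matrix $Z$.
- Section 3 proves that $Z$ is approximately rotationally invariant and has entries of size $O(n^{-1/2})$.
- Section 4 computes the covariance of $Z$ and proves the two-point equivalence.
- Section 5 applies it to gradient flow with invariant random features.
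- Appendices A and B prove the preliminary estimates. Appendix C compares our formula with [1] and proves sharpness.

We borrow two ideas. The centered factorization in Section 2.3 is that of Haagerup [16]. Approximate subordination functions and integration by parts on the group, used in Appendix B, come from [11–13].

## 2. Setup

Let $A,B_0$ be nonzero positive semidefinite $N\times N$ matrices, diagonal without loss of generality, with $B_0$ not a multiple of the identity. Let $B=OB_0O^\top$ with $O$ Haar orthogonal. Invariant noise with a random spectrum is covered by conditioning on its spectrum.

Fix $\theta\in(0,\pi)$. All ridges lie in the sector $\{\lambda\ne0:|\arg\lambda|\le\pi-\theta\}$. A prime on a function of the ridge denotes evaluation at $\lambda'$.

We write $\operatorname{tr}=N^{-1}\operatorname{Tr}$. The operator, trace, Frobenius and Schatten-4 norms are $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_4$. For a random matrix $L$, put
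$$\Lambda_p(L)=\sup_{x,y}\|x^\top Ly\|_{L^p},$$
where $x,y$ range over deterministic complex unit vectors. Implicit constants, and the thresholds meant by "large", depend only on $\theta$ and on the order of the moments involved.

### 2.1 Subordination

We use the subordination theorem for free multiplicative convolution [17, 18]; see also [14, Lemma 2.6] with $z=-\lambda$. Let $\mu_A,\mu_B$ be the empirical spectral measures, and let $\delta=\int \frac{x}{x+\lambda}\,d(\mu_A\boxtimes\mu_B)(x)$. There are analytic functions $\kappa,\rho$ on $\mathbb C\setminus(-\infty,0]$, positive on $(0,\infty)$ and with arguments in $[0,\arg\lambda]$ when $\operatorname{Im}\lambda>0$, such that
$$\operatorname{tr}[A(A+\kappa)^{-1}]=\operatorname{tr}[B_0(B_0+\rho)^{-1}]=\delta,\qquad \kappa\rho=\lambda\,\frac{1-\delta}{\delta}.\tag{2.1}$$
Thus $\delta$ is the quantity $\mathrm{df}^1$ of [1], and $S=\kappa/\lambda$ is the $S$-transform of $B$ at $\delta$. Set
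$$G_A=(A+\kappa)^{-1},\quad T_A=AG_A,\quad T_B=B_0(B_0+\rho)^{-1},$$
$$a=T_A-\delta,\quad b=T_B-\delta,\quad v=\delta(1-\delta),\quad s=\sqrt v .$$
Both $a$ and $b$ are traceless.

In the proofs we assume $A,B_0\succ0$. The general case follows by adding a vanishing multiple of the identity. Indeed, $\boxtimes$ is weakly continuous [19], so $\delta$ converges. Then $\kappa,\rho$ converge on $(0,\infty)$ by (2.1), and everywhere by Vitali's theorem.

### 2.2 Effective Sample Size

The following positive numbers are **always evaluated at the real ridge $|\lambda|$**:
$$V=Nv,\quad V_A=\operatorname{Tr}[T_A(1-T_A)]=V-\operatorname{Tr}a^2,\quad V_B=\operatorname{Tr}[T_B(1-T_B)]=V-\operatorname{Tr}b^2,$$
$$\Delta=V_A+V_B-\frac{V_AV_B}{V},\qquad \boxed{\,n=V_A+\frac{VV_B}{V-V_B}=\frac{\Delta}{1-V_B/V}\,}.$$
We call $n$ the **effective sample size**, and put $\sigma=n^{-1/2}$ and $\eta=(1+\Delta)^{-1/2}$. The definitions give
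$$\max(V_A,V_B)\le\Delta\le\min(V,\,n,\,V_A+V_B),\qquad V\le2\Delta\ \text{ if }\ \Delta\le n/2.\tag{2.2}$$

For two ridges, define
$$\nu=Nss',\quad \gamma=\frac{\operatorname{Tr}[aa']\operatorname{Tr}[bb']}{\nu^2},\quad d=\nu(1-\gamma),\quad \Gamma=\frac{\operatorname{Tr}[bb']}{\nu d},\quad \hat\Gamma=\frac{\operatorname{Tr}[aa']}{\nu d}.$$
For $\lambda=\lambda'>0$ we have $d=\Delta$ and $\Gamma=1/n$. We also need
$$K_A=(1-T_A)T_A',\qquad K_B=\frac{(1-\delta)\delta'}{ss'}\,T_B(1-T_B').$$
Expanding in $a$ and $b$ shows that
$$d=\nu^{-1}\operatorname{Tr}[bb']\operatorname{Tr}K_A+\operatorname{Tr}K_B.\tag{2.3}$$

The next lemma is proved in Appendix A.

**Lemma 1.**

1. The moduli of $\kappa,\rho,\delta,1-\delta$, and of the diagonal entries of $G_A,T_A,1-T_A,T_B,1-T_B$, are comparable to their values at $|\lambda|$. These values, and $V,V_A,V_B,\Delta,n$, change by a bounded factor when $|\lambda|$ changes by a factor of at most 2.
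2. We have $\|a\|,\|b\|\lesssim1$, $\ \|a\|_1,\|b\|_1\lesssim V$, and $\|b\|_F^2\asymp\sigma^2V\Delta$.
3. If $\lambda'=\bar\lambda$, then $|K_A|=|T_A(1-T_A)|$ and $|K_B|=|T_B(1-T_B)|$. Any nonnegative combination of the diagonal entries of $K_A$ and $K_B$ then has modulus comparable to the same combination of their moduli.
4. We have $|d|\gtrsim\sqrt{\Delta\Delta'}$, $\ |\Gamma|\lesssim\sigma\sigma'$, and $0<\Gamma(\lambda,\bar\lambda)\asymp\sigma^2$. If $n,n'$ are large, then $|\hat\Gamma|\lesssim\eta\eta'$.
5. If $|\lambda|\le|\lambda'|$, then $\|K_A\|_1+\|K_B\|_1\lesssim|d|$.

### 2.3 The Scattering Matrix

Put $W=SB-1$. By (2.1), the matrix $\beta=W(1+\delta W)^{-1}$ equals $ObO^\top/v$. We have
$$S(\lambda+AB)=(A+\kappa)(1+T_AW),\qquad 1+T_AW=(1+a\beta)(1+\delta W).$$
Therefore
$$(\lambda+AB)^{-1}=S(1+T_AZ)G_A,\qquad Z=-W(1+T_AW)^{-1}=-\beta(1+a\beta)^{-1}.\tag{2.4}$$
The matrix $Z$ is symmetric. Let $\hat Z$ be its counterpart when $(A,B_0,O)$ is replaced by $(B_0,A,O^\top)$. Block inversion gives
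$$\mathcal Z:=\begin{pmatrix}-a&sO\\ sO^\top&b\end{pmatrix}^{-1}=\begin{pmatrix}Z&H^\top\\H&-\hat Z\end{pmatrix},$$
where
$$sOH=1+aZ,\quad sZ=-ObH,\quad sO^\top H^\top=1+b\hat Z,\quad s\hat Z=-O^\top aH^\top.\tag{2.5}$$
Eliminating $H$ yields
$$vZ=-O(b+b\hat Zb)O^\top,\qquad v\hat Z=-O^\top(a+aZa)O.\tag{2.6}$$
By (2.5), $\operatorname{Tr}[aZ]=\operatorname{Tr}[b\hat Z]$. Put $D_A=T_A(1-T_A)=v+(1-2\delta)a-a^2$, and define $D_B$ likewise. Taking traces in (2.6) then gives
$$v\operatorname{Tr}Z=-\operatorname{Tr}[b^2\hat Z],\quad v\operatorname{Tr}\hat Z=-\operatorname{Tr}[a^2Z],\quad \operatorname{Tr}[D_AZ]=\operatorname{Tr}[D_B\hat Z].\tag{2.7}$$
Finally, (2.5) implies
$$1-(1-T_A)Z=\tfrac{1-\delta}{s}\,OT_BH,\qquad 1+T_A'Z'=\tfrac{\delta'}{s'}\,O(1-T_B')H'.$$
Multiplying the transpose of the first identity by the second gives a Ward identity:
$$ZK_AZ'+H^\top K_BH'=1-Z(1-T_A)+T_A'Z'.\tag{2.8}$$

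### 2.4 Orthogonal Averages

Let $U,\tilde U$ be independent Haar orthogonal matrices, and write $L^U=ULU^\top$. We use three standard facts about deterministic complex matrices. The first follows from Gaussian moment bounds after normalizing Gaussian vectors. The other two are fourth-moment formulas for Haar measure [21].

- **(H1)** For symmetric $L$, $\Lambda_p(L^U)\lesssim|\operatorname{tr}L|+\|L\|_F/N$. For any $L$, $\Lambda_p(\tilde ULU^\top)\lesssim\|L\|_F/N$.
- **(H2)** $\mathbb E\,|\operatorname{Tr}[KL^U]-\operatorname{Tr}K\operatorname{tr}L|^2\lesssim\|K\|_F^2\|L\|_F^2/N^2$.
- **(H3)** For symmetric traceless $K,L$,
$$\mathbb E[K^UML^U]=\frac{\operatorname{Tr}[KL]}{(N-1)(N+2)}\Big(\operatorname{Tr}M+M^\top-\frac2NM\Big).$$

## 3. One-Point Estimates

We start from a weak estimate, proved in Appendix B.

**Proposition 2.** There is $c=c(\theta)>0$, independent of $p$, such that $\Lambda_p(\mathcal Z)\lesssim\Delta^{-c}$ when $\Delta$ is large. Moreover, $\Lambda_p(Z)\lesssim1$ when $n$ is large.

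### 3.1 Approximate Rotational Invariance

A **form of degree $k$ and weight $w$** is a finite sum
$$\Pi(\mathcal Z)=\sum_\alpha c_\alpha\prod_{r=1}^kx_{\alpha r}^\top\mathcal Z(\lambda_r)y_{\alpha r},\qquad\sum_\alpha|c_\alpha|\le w,$$
with deterministic coefficients and unit vectors. For example, $\operatorname{Tr}[\Theta ZMZ']$ has degree 2 and weight $\|\Theta\|_1\|M\|_1$. Since $\mathcal Z(\bar\lambda)=\overline{\mathcal Z(\lambda)}$, the square $|\Pi|^2$ is a form of degree $2k$ and weight $w^2$.

**Lemma 3.** Put $e_r=\Lambda_{k+1}(\mathcal Z(\lambda_r))$. For every block orthogonal $U=U_1\oplus U_2$ independent of $O$,
$$|\mathbb E\,\Pi(\mathcal Z^U)-\mathbb E\,\Pi(\mathcal Z)|\lesssim w\,e_1\cdots e_k\,(e_1+\dots+e_k).$$
If $\Pi$ involves only $Z$, one may take $e_r=\Lambda_{k+1}(Z(\lambda_r))$, and likewise for $\hat Z$.

*Proof.* Fix $U$ and consider one product. It depends on $U^\top$ only through its action on a real subspace of dimension at most $4k$ in each block. A product of at most $4k$ reflections per block has the same action. We may therefore assume $\operatorname{rank}(U-1)\le8k$.

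Let $\mathcal A=a\oplus(-b)$ and $Q=\mathcal A^U-\mathcal A$. Then $\|Q\|_1\lesssim1$. By invariance of Haar measure, $\mathcal Z^U$ has the law of $\mathcal Z^\circ=(\mathcal Z^{-1}-Q)^{-1}$, jointly in the ridges. In particular, $\Lambda_p(\mathcal Z^\circ)=\Lambda_p(\mathcal Z)$.

Replace the factors one at a time using $\mathcal Z^\circ-\mathcal Z=\mathcal Z^\circ Q\mathcal Z$, and expand $Q$ in singular vectors. Each error term is a product of $k+1$ bilinear forms, which Hölder's inequality bounds as claimed. For the last assertion, take $U_2=1$ or $U_1=1$. ∎

### 3.2 Moment Bounds

**Proposition 4.**

1. If $\Delta$ is large, then $\Lambda_p(\mathcal Z)\lesssim\eta$, $\ |\mathbb E\operatorname{tr}Z|\lesssim\eta^2$ and $\mathbb E|\operatorname{tr}Z|^2\lesssim\eta^3$. The trace bounds also hold for $\hat Z$.
2. If $n$ is large, then $\Lambda_p(\hat Z)\lesssim\eta$ and $\Lambda_p(Z)\lesssim\sigma$.

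*Proof of 1.* Write $\Lambda_p=\Lambda_p(\mathcal Z)$, take $p$ even, and let $U_1,U_2$ be independent Haar matrices. Lemma 3 and (H1) give
$$\Lambda_p^p\lesssim\mathbb E\big(|\operatorname{tr}Z|+|\operatorname{tr}\hat Z|+\|\mathcal Z\|_F/N\big)^p+\Lambda_{p+1}^{p+1}.\tag{3.1}$$

We first bound the traces. By (2.7), the linear form
$$\Pi=\frac1{d(\lambda,\lambda)}\Big(\operatorname{Tr}\big[(D_A+v^{-1}\operatorname{tr}[D_B]\,a^2)Z\big]-\operatorname{Tr}\big[(D_B-\operatorname{tr}D_B)\hat Z\big]\Big)$$
vanishes at $\mathcal Z$. Its weight is $O(1)$ by Lemma 1 and (2.2), and $\mathbb E_U\Pi(\mathcal Z^U)=\operatorname{tr}Z$. Applying Lemma 3 to $\Pi$ and $|\Pi|^p$, and then Jensen's inequality, gives
$$|\mathbb E\operatorname{tr}Z|\lesssim\Lambda_2^2,\qquad\mathbb E|\operatorname{tr}Z|^p\lesssim\Lambda_{p+1}^{p+1}.\tag{3.2}$$
By symmetry, the same holds for $\hat Z$.

We next bound the Frobenius norm. For probability weights $w_{lj}$, put $Q_w=\sum_{l,j} w_{lj}|H_{lj}|^2$. Jensen's inequality from below and (H1) from above give
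$$\mathbb E_U\,Q_w(\mathcal Z^U)^{p/2}\asymp(\|H\|_F/N)^p.$$
By Lemma 3, any two choices of weights therefore satisfy
$$\mathbb EQ_w^{p/2}\lesssim\mathbb EQ_{\tilde w}^{p/2}+\Lambda_{p+1}^{p+1}.$$
By symmetry we may assume $V_B\ge\Delta/2$. Take the normalized trace of (2.8) at $\lambda'=\bar\lambda$ and use Lemma 1(3). For $\tilde w_{lj}\propto|(D_B)_{ll}|$ this gives
$$Q_{\tilde w}\lesssim\Delta^{-1}\Big(1+\frac1N\sum_j|Z_{jj}|\Big).$$
Hence $\mathbb EQ_{\tilde w}^{p/2}\lesssim\eta^p$ by Proposition 2. By (2.5) and $\|a\|_F^2,\|b\|_F^2\lesssim V$, the squared Frobenius norm of each block of $\mathcal Z$ is at most $CN^2Q_w$ for some deterministic $w$. Thus (3.1) becomes
$$\Lambda_p^p\lesssim\eta^p+\Lambda_{p+1}^{p+1}.\tag{3.3}$$

All moments are finite, since $\mathcal Z$ is continuous on a compact group. The Cauchy–Schwarz bound $\Lambda_{p+1}^{p+1}\le\Lambda_p^{p/2}\Lambda_{p+2}^{(p+2)/2}$ turns (3.3) into $\Lambda_p^p\lesssim\eta^p+\Lambda_{p+2}^{p+2}$. Iterate up to an even $r\ge p$ with $cr\ge p/2$, and apply Proposition 2 to $\Lambda_r$. This gives $\Lambda_p\lesssim\eta$, and (3.2) gives the trace bounds.

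*Proof of 2.* If $\Delta$ is large, part 1 bounds $\hat Z$. Otherwise $V\lesssim1$ by (2.2). Expand the second identity in (2.6) in coordinates, and use $\|(Ox)_i\|_{L^p}\lesssim N^{-1/2}$ for unit $x$. Together with Proposition 2, this yields
$$\Lambda_p(\hat Z)\lesssim V^{-1}\big(\|a\|_1+\|a\|_1^2\,\Lambda_{3p}(Z)\big)\lesssim1\asymp\eta.$$

Put $f=\|b\|_F$. Since $f^2\asymp\sigma^2V\Delta$ and $\Delta\le\min(V,\sigma^{-2},\eta^{-2})$,
$$f+\eta f^2\lesssim\sigma V,\qquad\eta^2f^2\lesssim\sigma^2V,\qquad\eta^2f^3+\eta^3f^4\lesssim\sigma^3V^2.\tag{3.4}$$
By (2.6) and (2.7), both $\operatorname{tr}Z$ and $\|Z\|_F/N$ have $L^p$ norm at most $C(f+\eta f^2)/V\lesssim\sigma$. Lemma 3 for $Z$ alone and (H1) give, for even $p$,
$$\Lambda_p(Z)^p\lesssim\sigma^p+\Lambda_{p+1}(Z)^{p+1}.$$

The same iteration finishes the proof once we know that $\Lambda_r(Z)\lesssim n^{-1/8}$. If $\Delta\ge n^{1/4}$, this follows from part 1. Otherwise $V\le2n^{1/4}$. We have $Z=-\beta-\beta aZ$, and $\Lambda_{2r}(\beta)\lesssim f/V\lesssim\sigma$ by (H1). Proposition 2 then gives $\Lambda_r(Z)\lesssim\sigma(1+V)\lesssim n^{-1/4}$. ∎

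## 4. Two-Point Deterministic Equivalence

We first reduce the covariance of $Z$ to a few traces. We then evaluate those traces at the scale $\eta$, and finally improve the scale to $\sigma$.

### 4.1 Reduction to Traces

Write $z=N^{-2}\operatorname{Tr}[ZZ']$.

**Lemma 5.** Let $e,e',\omega,\iota$ be nonnegative numbers with $e+e'+N^{-1}\lesssim\omega\lesssim1$. Suppose that $\Lambda_5(Z)\lesssim e$, $\ \Lambda_5(Z')\lesssim e'$, $\ |\Gamma|\lesssim ee'$, and

- **(T1)** $|\mathbb E\operatorname{tr}Z|\lesssim e^2$ and $\mathbb E|\operatorname{tr}Z|^2\lesssim e^3$, and likewise with primes;
- **(T2)** $|\mathbb Ez-\Gamma|\lesssim ee'\omega$ and $\mathbb E|z-\Gamma|^2\lesssim(ee')^2\omega$;
- **(T3)** $\mathbb E\|ZZ'\|_F^2\lesssim N^4(ee')^2(\omega+\iota)$.

Then, for all deterministic complex $M,\Theta$,
$$\|\mathbb EZ\|\lesssim e^2,\tag{4.1}$$
$$\|\mathbb E[ZMZ']-\Gamma(\operatorname{Tr}M+M^\top)\|\lesssim ee'\omega\|M\|_1,\tag{4.2}$$
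$$\mathbb E\big|\operatorname{Tr}[\Theta ZMZ']-\Gamma\operatorname{Tr}\Theta\operatorname{Tr}M\big|^2\lesssim(ee')^2\big(\omega\|\Theta\|_1^2\|M\|_1^2+\|\Theta\|_1^2\|M\|_F^2+\iota\|\Theta\|_F^2\|M\|_1^2\big).\tag{4.3}$$
The same statement holds for $\hat Z$ and $\hat\Gamma$.

*Proof.* By Lemma 3, we may replace $Z,Z'$ by $Z^U,Z'^U$ with $U$ Haar, within the stated errors. For (4.3), expand the square before doing so. Then (4.1) follows from (T1). By (H3),
$$\mathbb E_U[Z^UMZ'^U]=z(\operatorname{Tr}M+M^\top)+O\big(\|M\|_1(|\operatorname{tr}Z\operatorname{tr}Z'|+|z|/N)\big),$$
which gives (4.2).

For (4.3), write $M=\operatorname{tr}M+M_0$. The scalar part contributes $\operatorname{tr}M\operatorname{Tr}[\Theta(ZZ')^U]$. By (H2), (T3) and (T2), this equals $\Gamma\operatorname{Tr}\Theta\operatorname{Tr}M$ within the stated error. After expanding $\Theta$ in singular vectors, it remains to show that, for unit $x,y$,
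$$\|x^\top Z^UM_0Z'^Uy\|_{L^2}\lesssim ee'\|M\|_F.$$

Let $E$ be the orthogonal complement of the real and imaginary parts of $x$ and $y$. Let $M_1$ be the traceless part, on $E$, of the compression of $M_0$ to $E$. Since $E$ has codimension at most 4 and $\operatorname{Tr}M_0=0$, we have $\|M_0-M_1\|_1\lesssim\|M\|_F$. Hölder's inequality handles this difference.

For $M_1$, multiply $U$ on the left by an independent Haar rotation of $E$. This preserves the law of $U$ and fixes $x,y$. By (H2) on $E$, the second moment is at most
$$CN^{-2}\|M\|_F^2\,\mathbb E\big[|Z^Ux|^2|Z'^Uy|^2\big]\lesssim(ee')^2\|M\|_F^2.\qquad∎$$

### 4.2 Evaluating the Traces

Suppose first that $\Delta,\Delta'$ are large, and put $\bar\eta=\eta+\eta'$. After transposing if necessary, assume $|\lambda|\le|\lambda'|$. Define
$$K_1=\Gamma K_A+\frac{1-\Gamma\operatorname{Tr}K_A}{N},\qquad K_2=\Gamma K_B-\frac{1-\Gamma\operatorname{Tr}K_A}{\nu}\,bb'.$$
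Then $\operatorname{Tr}K_1=1$, and $\operatorname{Tr}K_2=0$ by (2.3). Lemma 1 gives $\|bb'\|_1\lesssim|\nu|$, so $|\Gamma|\lesssim|d|^{-1}\lesssim\eta\eta'$. Using Lemma 1(5), we obtain
$$\|K_1\|_1+\|K_2\|_1\lesssim1,\qquad\|K_1\|\lesssim\eta\eta'.$$
These bounds lose no factor of $(1-\gamma)^{-1}$, which is why the argument applies near the interpolation threshold.

For fixed $i,j$, the form $\Pi=(ZK_1Z'+H^\top K_2H')_{ij}$ has weight $O(1)$. By (2.5), $ZZ'/N=H^\top bb'H'/\nu$. Combining this with (2.8) gives
$$\Pi(\mathcal Z)=\Gamma\,\big(1-Z(1-T_A)+T_A'Z'\big)_{ij}.$$
Thus $\|\Pi(\mathcal Z)-\Gamma\mathbf 1_{i=j}\|_{L^2}\lesssim\eta\eta'\bar\eta$.

Let $U_1$ be a uniform permutation fixing $i$ and $j$, and let $U_2$ be a uniform permutation. Averaging sends $K_2$ to zero. It sends $K_1$ to $1/N$ plus a matrix of trace norm $O(\eta\eta')$. Therefore
$$\big\|\mathbb E_U\Pi(\mathcal Z^U)-N^{-1}(ZZ')_{ij}\big\|_{L^2}\lesssim(\eta\eta')^2.$$
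Apply Lemma 3 to $\Pi$ and $|\Pi|^2$, and then use Jensen's inequality. It follows that $N^{-1}(ZZ')_{ij}-\Gamma\mathbf 1_{i=j}$ has mean $O(\eta\eta'\bar\eta)$ and second absolute moment $O((\eta\eta')^2\bar\eta)$.

Averaging over indices proves (T2) and (T3) with
$$(e,e',\omega,\iota)=(\eta,\eta',\bar\eta,0).\tag{4.4}$$
Proposition 4 supplies (T1). The hypothesis on $\Delta,\Delta'$ is symmetric in $A$ and $B_0$, so **(4.1)–(4.3) hold for $\hat Z,\hat\Gamma$ with the parameters (4.4)**.

This conclusion remains true whenever $n,n'$ are large. If $\Delta$ or $\Delta'$ is bounded, then $\bar\eta\asymp1$, and (4.2)–(4.3) follow directly from Proposition 4(2) and $|\hat\Gamma|\lesssim\eta\eta'$. The bound (4.1) concerns one ridge and is immediate when its $\Delta$ is bounded.

Taking $\lambda'=\bar\lambda$ in (4.2) and expanding $K$ in singular vectors also gives
$$\mathbb E|\operatorname{Tr}[K\hat Z]|^2\lesssim\eta^2\|K\|_F^2+\eta^3\|K\|_1^2.\tag{4.5}$$

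### 4.3 Passing to the Effective Sample Size

The number $\Delta$ can be much smaller than $n$. It stays bounded, for example, for a trace-class $A$ and Wishart noise at a fixed ridge. We recover the correct scale from (2.6). From now on, set
$$\varepsilon=\sigma+\sigma'+\frac1N,\qquad\iota=\max\left(\frac{\|b\|_4^4}{\|b\|_F^4},\frac{\|b'\|_4^4}{\|b'\|_F^4}\right)\le1.$$

**Proposition 6.** If $n,n'$ are large, then (4.1)–(4.3) hold for $Z,\Gamma$ with parameters $(\sigma,\sigma',\varepsilon,\iota)$.

*Proof.* We verify (T1)–(T3), using (3.4) throughout. Since $\|b\|\lesssim\min(1,f)$, we have $\|b\|_4^4\lesssim f^3$. By (4.1) for $\hat Z$ and (4.5),
$$|\mathbb E\operatorname{Tr}[b^2\hat Z]|\lesssim\eta^2f^2\lesssim\sigma^2V,\qquad\mathbb E|\operatorname{Tr}[b^2\hat Z]|^2\lesssim\eta^2f^3+\eta^3f^4\lesssim\sigma^3V^2.\tag{4.6}$$
With (2.7), this is (T1).

The definitions give $\nu^2\Gamma=\operatorname{Tr}[bb']+\hat\Gamma\operatorname{Tr}[bb']^2$. Hence, by (2.6),
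$$\nu^2(z-\Gamma)=\operatorname{Tr}[b^2b'\hat Z]+\operatorname{Tr}[bb'^2\hat Z']+\big(\operatorname{Tr}[bb'\hat Zbb'\hat Z']-\hat\Gamma\operatorname{Tr}[bb']^2\big).$$
The first term obeys the bounds (4.6), multiplied respectively by $\|b'\|\lesssim\sigma'V'$ and by its square. The second term is symmetric to it.

For the third term, use $\|bb'\|_1\le ff'$ and $\|bb'\|_F^2\lesssim\min(ff',(ff')^{3/2})$. By (4.2) for $\hat Z$, its mean is bounded by a constant times
$$\eta\eta'\big[(ff')^{3/2}+\bar\eta(ff')^2\big]\lesssim VV'\sigma\sigma'\varepsilon.$$
By (4.3), its second absolute moment is bounded by a constant times
$$(\eta\eta')^2\big[(ff')^3+\bar\eta(ff')^4\big]\lesssim(VV'\sigma\sigma')^2\varepsilon.$$
Since $|\nu|^2\asymp VV'$, this proves (T2).

Finally, (4.3) for $\hat Z$ at the pair $(\lambda,\bar\lambda)$ gives
$$\mathbb E\big|(\hat Z|b|^2\hat Z^*)_{kl}\big|^2\lesssim\eta^4f^4(\mathbf 1_{k=l}+\eta+\iota).$$
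Summing with weights $|b_{kk}b_{ll}|^2$ yields
$$\mathbb E\|b\hat Zb\|_4^4\lesssim\eta^4f^8(\eta+\iota)\lesssim\sigma^4V^4(\sigma+\iota).$$
Also $\|b\|_4^4\lesssim\iota\sigma^4V^4$. By (2.6), $\mathbb E\|Z\|_4^4\lesssim N^4\sigma^4(\sigma+\iota)$. Now (T3) follows from $\|ZZ'\|_F\le\|Z\|_4\|Z'\|_4$. ∎

### 4.4 The Equivalence

Put $\tilde M=G_AMG_A'$. By (2.4),
$$\mathcal G=SS'(1+T_AZ)\tilde M(1+Z'T_A').\tag{4.7}$$
Proposition 6 identifies its deterministic equivalent as
$$\boxed{\ \mathcal D(\lambda,\lambda')=SS'\Big[\tilde M+\Gamma\operatorname{Tr}[\tilde M]\,T_AT_A'+\Gamma\,T_A\tilde M^\top T_A'\Big].\ }\tag{4.8}$$
The first two terms form the planar equivalent of [1], as checked in Appendix C. The third is the crossed pairing familiar from real symmetric ensembles. It matters when $\tilde M$ has low effective rank.

**Theorem 7.** There is a constant $C$, depending only on $\theta$, with the following property. Let $N,A,B_0$ be arbitrary as in Section 2, and let $\lambda,\lambda'$ lie in the sector with $n,n'\ge C$. For real $M,\Theta\succeq0$, put $\mathcal N(\lambda)=\operatorname{Tr}[\Theta\,\mathcal D(\lambda,\bar\lambda)]\ge0$. Then
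$$\boxed{\ \big|\mathbb E\operatorname{Tr}[\Theta\mathcal G]-\operatorname{Tr}[\Theta\mathcal D]\big|\le C\Big(\frac1{\sqrt n}+\frac1{\sqrt{n'}}+\frac1N\Big)\sqrt{\mathcal N\mathcal N'}.\ }\tag{4.9}$$
In particular, $(1-C\varepsilon)\mathcal D\preceq\mathbb E\mathcal G\preceq(1+C\varepsilon)\mathcal D$ when $\lambda=\lambda'>0$. Moreover,
$$\operatorname{Var}\operatorname{Tr}[\Theta\mathcal G]\le C\Big(\varepsilon+\frac1{r_M}+\frac{\iota}{r_\Theta}\Big)\mathcal N\mathcal N'.\tag{4.10}$$
Here $r_M$ and $r_\Theta$ are the stable ranks $\|\cdot\|_F^2/\|\cdot\|^2$ of $G_AM^{1/2}$ and $T_A\Theta^{1/2}$, each minimized over the two ridges. The zero matrix is assigned stable rank $\infty$.

*Proof.* First take $\Theta=xx^\top$ and $M=ww^\top$. Put $\phi=|x^\top G_Aw|$ and $\psi=\sigma|T_Ax||G_Aw|$. At the pair $(\lambda,\bar\lambda)$, all three terms of (4.8) contribute nonnegatively, and the third is at most the second. Lemma 1(4) gives
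$$\mathcal N\asymp|S|^2(\phi^2+\psi^2).$$
By (4.7), (4.1) and (4.2), the error in the mean is at most
$$C|SS'|\,(\sigma\psi\phi'+\sigma'\phi\psi'+\varepsilon\psi\psi')\lesssim\varepsilon\sqrt{\mathcal N\mathcal N'}.$$
Summing over rank-one decompositions and applying Cauchy–Schwarz proves (4.9). The same summation gives
$$\mathcal N\asymp|S|^2\big(\|\Theta^{1/2}G_AM^{1/2}\|_F^2+\sigma^2\|T_A\Theta^{1/2}\|_F^2\|G_AM^{1/2}\|_F^2\big).\tag{4.11}$$

For (4.10), apply (4.3) to the quadratic term of (4.7), with matrices $T_A'\Theta T_A$ and $\tilde M$. Both $\|\tilde M\|_1$ and $r_M^{1/2}\|\tilde M\|_F$ are at most $\|G_AM^{1/2}\|_F\|G_A'M^{1/2}\|_F$. The analogous bounds hold for $T_A'\Theta T_A$ with $r_\Theta$. By (4.11), this term has the claimed variance.

The term linear in $Z$ has $L^2$ norm at most $C|SS'|\sigma\|\tilde M\Theta T_A\|_1$, and
$$\|\tilde M\Theta T_A\|_1\le\|G_AM^{1/2}\|\,\|M^{1/2}G_A'\Theta^{1/2}\|_F\,\|\Theta^{1/2}T_A\|_F.$$
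Its second moment is therefore $O(\mathcal N\mathcal N'/r_M)$. The term linear in $Z'$ is treated in the same way. ∎

## 5. Application: Gradient Flow with Invariant Random Features

### 5.1 Forcing Term

The forcing terms studied in [1] have the form $\mathcal F(t)=\bar w^\top e^{-tAB}Me^{-tBA}\bar w$. Let $\mathcal C_t$ be the upward contour formed by the arc $|\lambda|=1/t$, $|\arg\lambda|\le3\pi/4$, and the two outgoing rays of argument $\pm3\pi/4$. Then
$$e^{-tAB}=\frac1{2\pi i}\int_{\mathcal C_t}e^{t\lambda}(\lambda+AB)^{-1}\,d\lambda.$$
Define
$$\mathcal F_{\rm det}(t)=\frac1{(2\pi i)^2}\iint_{\mathcal C_t^2}e^{t(\lambda+\lambda')}\,\bar w^\top\mathcal D(\lambda,\lambda')\bar w\,d\lambda\,d\lambda'.$$
Suppose that $n_t=\inf_{\lambda\ge1/t}n(\lambda)$ is large. Theorem 7 with $\Theta=\bar w\bar w^\top$ gives
$$|\mathbb E\mathcal F(t)-\mathcal F_{\rm det}(t)|\lesssim\Big(n_t^{-1/2}+\frac1N\Big)\Big(\int_{\mathcal C_t}|e^{t\lambda}|\sqrt{\mathcal N(\lambda)}\,|d\lambda|\Big)^2.$$

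Now take $M=A$ and $B=FF^\top$. Then $\mathcal F(t)$ is the risk of population gradient flow with data covariance $A$ and feature matrix $F$. By (4.11) and Lemma 1(1), $\mathcal N(\lambda)\lesssim|t\lambda|^C\mathcal N(1/t)$ on $\mathcal C_t$. The exponential decay along the rays gives
$$|\mathbb E\mathcal F(t)-\mathcal F_{\rm det}(t)|\le C\big(n_t^{-1/2}+N^{-1}\big)\,\mathcal R_t,\qquad\mathcal R_t=t^{-2}\mathcal N(1/t),$$
with a universal constant. Here $\mathcal R_t$ is the deterministic equivalent of the ridge risk at $\lambda=1/t$.

### 5.2 Orthogonal Features and Power Laws

Let $A_{kk}=k^{-\alpha}$ with $\alpha>0$. Let $F$ be $\sqrt{N/P}$ times a uniformly random orthonormal $P$-frame, with $N\ge2P$. Put $m=N\delta<P$. The matrix $T_B$ has $P$ nonzero entries, each equal to $m/P$, so
$$n=V_A+\frac{(P-m)(N-m)}{N-P}\ge V_A+P-m.$$
The entries $t_k$ of $T_A$ decrease and sum to $m$, so $t_{2P}\le1/2$. For $k\ge P/4$ we have $A_{kk}\le8^\alpha A_{2P,2P}$, and hence $1-t_k\ge8^{-\alpha}/2$. Therefore $V_A\ge8^{-\alpha}(m-P/4)/2$.

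Considering $m\le P/2$ and $m>P/2$ separately shows that $n\ge8^{-\alpha-1}P$ at every ridge. For $P\ge C_\alpha$ we conclude that
$$|\mathbb E\mathcal F(t)-\mathcal F_{\rm det}(t)|\le C_\alpha P^{-1/2}\,\mathcal R_t\qquad\text{for all }t>0,\ N\ge2P\text{ and }\bar w.$$

## 6. Conclusion

The two-point equivalence for rotationally invariant noise holds as soon as one computable number, the effective sample size $n$, is large. The proof uses the fact that any fixed number of entries of the scattering matrix see a rotation as a perturbation of bounded rank.

Our bounds concern ridges in a sector, as needed for gradient flow. They do not resolve local spectral scales or cover non-invariant designs. We also do not address the reduction of discrete SGD to a Volterra equation.

## Appendix A. Proof of Lemma 1

We repeatedly use the following *cone bound*. If complex numbers have arguments in an interval of length $\pi-\theta$, then the modulus of their sum is at least $\sin(\theta/2)$ times the sum of their moduli. In this appendix, a subscript 0 on $t,T_A,T_B$ denotes evaluation at the modulus of the ridge.

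**Parts 1 and 2.** An analytic function on $\mathbb C\setminus(-\infty,0]$ that is positive on $(0,\infty)$ and has nonnegative imaginary part in the upper half-plane has the form
$$\int_{[0,\infty]}\frac{\lambda(1+x)}{\lambda+x}\,\mu(dx)$$
for a finite positive measure $\mu$ [20, Theorem 6.2]. Apply this to $\kappa$ and $\rho$. The cone bound gives $|\kappa(\lambda)|\asymp\kappa(|\lambda|)$. On $(0,\infty)$, $\kappa$ is nondecreasing and $\kappa/\lambda$ is nonincreasing. The same holds for $\rho$. Applying the cone bound to $A_{kk}+\kappa$, to $(B_0)_{kk}+\rho$, and to the sums defining $\delta$ and $1-\delta$ proves the comparisons for these quantities and for the entries.

For the entries $t_k$ of $T_B$, we have
$$\|b\|_F^2=\frac1{2N}\sum_{k,l}|t_k-t_l|^2,\qquad t_k-t_l=\frac{\rho\,((B_0)_{kk}-(B_0)_{ll})}{((B_0)_{kk}+\rho)((B_0)_{ll}+\rho)}.$$
Hence $\|b\|_F^2\asymp V-V_B=\sigma^2V\Delta$, and this quantity changes by a bounded factor under doubling. Since $\Delta\asymp V_A+V_B$, so do $\Delta$ and $n$. Finally,
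$$\|b\|_1\le\frac1N\sum_{k,l}|t_k(1-t_l)-t_l(1-t_k)|\lesssim V,$$
and the same argument applies to $a$.

**Part 3.** At $\lambda'=\bar\lambda$, the prefactor in $K_B$ has modulus one. By (2.1), $K_A$ is $\kappa$ times a positive matrix and $K_B$ is $\kappa/\lambda$ times a positive matrix. The cone bound applies.

**Part 4.** Part 3 and (2.3) give
$$|d(\lambda,\bar\lambda)|\asymp(1-V_B/V)V_A+V_B=\Delta.$$
The number $d(\lambda,\bar\lambda)$ is real, continuous in $\lambda$, and positive for $\lambda>0$. It is therefore always positive, and $1-\gamma(\lambda,\bar\lambda)\asymp\Delta/V$. By Cauchy–Schwarz, $|\gamma|\le\frac12(\gamma(\lambda,\bar\lambda)+\gamma(\lambda',\bar\lambda'))$. Consequently,
$$|d|\gtrsim|\nu|\Big(\frac\Delta V+\frac{\Delta'}{V'}\Big)\gtrsim\sqrt{\Delta\Delta'}.\tag{A.1}$$
The claims about $\Gamma$ follow from part 2. For $\hat\Gamma$ it suffices to show $\|a\|_F^2\lesssim\eta^2V\Delta$. If $\Delta\ge1$, use $\|a\|_F^2\lesssim V$. If $\Delta<1$, use $\|a\|_F\le\|a\|_1\lesssim V\le2\Delta$.

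**Part 5.** The entries of $T_A$ satisfy $t_0'\le t_0$, so $(1-t_0)t_0'\le\sqrt{t_0(1-t_0)t_0'(1-t_0')}$. Thus $\|K_A\|_1\lesssim\sqrt{V_AV_A'}\lesssim|d|$. By (2.3), also $|\operatorname{Tr}K_B|\lesssim|d|$.

The entries of $T_B$ satisfy $|t-t_0|\lesssim t_0(1-t_0)$. Hence
$$\|T_B(1-T_B')\|_1\lesssim\operatorname{Tr}[T_{B,0}(1-T_{B,0}')]\lesssim|\operatorname{Tr}[T_B(1-T_B')]|+V_B+V_B'.$$
The prefactor in $K_B$ equals $\nu/(N\delta(1-\delta'))$. Since $\delta$ decreases on $(0,\infty)$, its modulus is at most $C|\nu|/\max(V,V')$. Now (A.1) gives $\|K_B\|_1\lesssim|d|$. ∎

## Appendix B. Proof of Proposition 2

### B.1 Integration by Parts

Let $X\succeq0$ be diagonal and deterministic, and let $Y=OY_0O^\top\succeq0$. Assume that $X+Y\succ0$ for every $O$. Put
$$G=(X+Y)^{-1},\quad\tau=\operatorname{Tr}G,\quad\hat m=\operatorname{Tr}[YG],\quad\hat x=\hat m/\tau.$$
Let $\partial_{ij}$ be the derivative along $O\mapsto e^{h(e_ie_j^\top-e_je_i^\top)}O$. For diagonal $0\preceq K\preceq1$, put $\partial_K=\sum_{ij}(KG)_{ij}\partial_{ij}$. This is the derivative in the direction $\xi=KG-GK$.

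The derivative of $G$ in an antisymmetric direction $\xi$ is $-G[\xi,Y]G$. For fixed $K$, it follows that
$$\sum_{ij}\partial_{ij}(KG)_{ij}=-\tau\mathcal E_K+\operatorname{Tr}[KYG^2]-\operatorname{Tr}[KGYG],\qquad\mathcal E_K=\operatorname{Tr}[K(X+\hat x)G]-\operatorname{Tr}K.$$
The last two traces in the first identity are $O(\tau)$, because $YG=1-XG$ and $GXG,GYG\preceq G$.

For symmetric $L$ we have $\partial_K\operatorname{Tr}[LG]=2\operatorname{Tr}[LGY\xi G]$. Taking $L=1$ gives
$$\partial_K\tau=2\operatorname{Tr}[(GXG)KG]-2\operatorname{Tr}[(GXKG)G].$$
For $L=X$, write $XGY=X^{1/2}JX^{1/2}$ with $0\preceq J=1-X^{1/2}GX^{1/2}\preceq1$. Then
$$-\partial_K\hat m=2\operatorname{Tr}[GX^{1/2}JKX^{1/2}G]-2\operatorname{Tr}[KGX^{1/2}JX^{1/2}G].$$
Since $\|G\|\le\tau$ and $\|X^{1/2}G\|_F^2\le\tau$, we obtain the deterministic bounds
$$|\partial_K\tau|\le4\tau^2,\qquad|\partial_K\hat m|\le4\tau.\tag{B.1}$$

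Haar invariance gives $\mathbb E\sum_{ij}\partial_{ij}((KG)_{ij}\Phi/\tau)=0$. Hence, for Lipschitz $\Phi\ge0$,
$$\mathbb E[\mathcal E_K\Phi]\le C\,\mathbb E\big[\Phi+|\partial_K\Phi|/\tau\big].\tag{B.2}$$
If $\hat m\ge1$ on the support of $\Phi$, then (B.2) also holds for the random choice $K=\hat x(X+\hat x)^{-1}$. Differentiating $K$ adds the term $\Phi\,\tau^{-1}\partial_{K(1-K)}\log\hat x$, which is $O(\Phi)$ by (B.1). For this choice, $\mathcal E_K=\hat m-\operatorname{Tr}K$.

Conjugating by $O^\top$ exchanges the roles of $X$ and $Y$. So the same statements hold with $N-\hat m$ in place of $\hat m$ and $\hat y=(N-\hat m)/\tau$ in place of $\hat x$.

### B.2 Diagonal Entries at Real Ridges

Call $(\delta,T_A,T_B)$ **admissible** if $\delta\in(0,1)$, the matrices are diagonal with entries in $(0,1)$, and both traces are within 1 of $m=N\delta$. Define
$$Y=1+W=\tfrac{1-\delta}{\delta}\,OT_B(1-T_B)^{-1}O^\top,\qquad Z(T)=-W(1+TW)^{-1},\qquad Z=Z(T_A).$$
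Put
$$V_A=\operatorname{Tr}[T_A(1-T_A)],\quad V_B=\operatorname{Tr}[T_B(1-T_B)],\quad \Delta_*=\min(N\delta(1-\delta),\,V_A+V_B).$$
We use two properties.

- *Monotonicity.* Since $Y\succ0$, the matrix $Z(T)$ exists for all diagonal $0\preceq T\preceq1$. It is increasing in $T$, because $dZ=Z\,dT\,Z$.
- *Duality.* Replacing the triple by $(1-\delta,1-T_A,1-T_B)$ changes the signs of $a$ and $b$, and hence of $Z$ by (2.4).

**Lemma 8.** For an admissible triple with $\Delta_*$ large, $\|Z_{ii}\|_{L^p}\lesssim\Delta_*^{-1/8}$ for every $i$.

*Proof.* Set $\epsilon=\Delta_*^{-1/4}$, $\ell=\lceil\epsilon^{-2}\rceil$, $k=\epsilon\ell/4$ and $x_1=e^{-\epsilon}$. Choose a set $I\ni i$ of $\ell$ indices. Let $T^1$ and $T^0$ be $T_A$ with its entries on $I$ replaced by 1 and by 0, respectively.

Use Section B.1 with $X=(T^1)^{-1}-1$. Then $G=T^1+T^1Z(T^1)T^1$, and $\hat m\ge N-\operatorname{rank}X=\ell$. Write
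$$m_X(x)=\operatorname{Tr}[x(X+x)^{-1}],\qquad m_Y(y)=\operatorname{Tr}[Y(Y+y)^{-1}].$$
The first function increases and the second decreases.

*Step 1: a separating threshold.* We claim that there is $\mu\in(0,N-\ell]$ with
$$m_X(x_1)\le\mu-2k-1,\qquad m_Y\big(x_1(N-\mu)/\mu\big)\ge\mu.\tag{B.3}$$
Let $y_0=(1-\delta)/\delta$. Comparing entry by entry and using $1-x_1\ge\epsilon/2$ gives
$$m_X(x_1)\le m+1+\ell-\epsilon V_A/2,\qquad m_Y(y_0)\ge m-1,\qquad m_Y(x_1y_0)\ge m-1+\epsilon V_B/2.$$
Note that $\ell/(\epsilon\Delta_*)$ is small and that $\Delta_*\le\min(m,N-m)$.

If $V_A\ge\Delta_*/2$, take $\mu=m-\epsilon\Delta_*/8$. Then $x_1(N-\mu)/\mu\le y_0$, and (B.3) follows. Otherwise $V_B\ge\Delta_*/2$, and we take $\mu=m+\epsilon\Delta_*/8$. Then $(N-\mu)/\mu\le y_0$, and (B.3) follows again.

The second inequality in (B.3) persists for all smaller positive $\mu$. Indeed, with $q=\mu/N$,
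$$m_Y\big(x_1(1-q)/q\big)-Nq=q(1-q)\operatorname{Tr}\frac{Y-x_1}{x_1+q(Y-x_1)},$$
and the trace on the right decreases in $q$.

*Step 2: a lower bound on $\hat x$.* Suppose that $\hat x\le e^{-2\epsilon}$. If $\hat m\ge\mu-k-1$, then $\hat m-m_X(\hat x)\ge k$ by (B.3).

If $\hat m\le\mu-k$, then both $\hat m$ and $N-\hat m$ are at least $\ell=4k/\epsilon$. Hence
$$\hat y=\hat x\,\frac{N-\hat m}{\hat m}\le x_1\frac{N-\hat m-k}{\hat m+k},$$
and Step 1 gives $m_Y(\hat y)-\hat m\ge k$.

The two differences just bounded are the quantities $\mathcal E_K$ for the random choice of $K$, on the $X$ side and the $Y$ side respectively. Let $u=(-\log\hat x-2\epsilon)_+$. Let $\chi$ increase linearly from 0 to 1 on $[\mu-k-1,\mu-k]$ and be constant on either side. Apply (B.2) on the $X$ side with $\Phi=\chi(\hat m)u^r$, and on the $Y$ side with $\Phi=(1-\chi(\hat m))u^r$. Adding the two inequalities and using (B.1) gives
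$$k\,\mathbb Eu^r\le C\,\mathbb E[u^r+ru^{r-1}],\qquad r=1,2,\dots$$
with $C$ universal. Since $k\ge1/(4\epsilon)$ is large, $\mathbb Eu^r\le r!\,(C\epsilon)^r$. Thus $\mathbb E\,\hat x^{-c/\epsilon}\lesssim1$ for a universal $c>0$.

*Step 3: the trace on $I$.* Let $K$ be the coordinate projection onto $I$, and put $\tau_I=\operatorname{Tr}[KG]$. Since $XK=0$, we have $GYK=K$, and so
$$\partial_K\tau_I=2\operatorname{Tr}[KG^2]-2\operatorname{Tr}[KGYGKG]=O(\tau\tau_I).$$
For $R=\hat x\tau_I/\ell$ we have $\mathcal E_K=\ell(R-1)$. Taking $\Phi=R^r$ in (B.2) gives
$$\mathbb ER^{r+1}\le\big(1+C(r+1)/\ell\big)\,\mathbb ER^r.$$
Hence $\mathbb ER^r\le e^{Cr^2/\ell}$ for positive integers $r$. By Step 2 and Cauchy–Schwarz, $\mathbb E(\tau_I/\ell)^{c/\epsilon}\lesssim1$ with a smaller $c$. Therefore
$$\|(\tau_I/\ell-1)_+\|_{L^p}\lesssim\epsilon.\tag{B.4}$$

*Step 4: conclusion.* Let $\mathsf G=G_{II}$. The resolvent identity $Z(T^1)-Z(T^0)=Z(T^1)KZ(T^0)$ gives
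$$Z(T^1)_{II}=\mathsf G-1,\qquad Z(T^0)_{II}=1-\mathsf G^{-1}.$$
By duality, (B.4) also holds with $\operatorname{Tr}\mathsf G^{-1}$ in place of $\tau_I$. So the nonnegative variable $\zeta=\ell^{-1}\operatorname{Tr}[\mathsf G+\mathsf G^{-1}-2]$ satisfies $\|\zeta\|_{L^p}\lesssim\epsilon$.

For $g>0$ and $y=g+g^{-1}-2$, one has $|g^{\pm1}-1|\le y+\sqrt y$. Thus $\ell^{-1}\|\mathsf G^{\pm1}-1\|_1\le\zeta+\sqrt\zeta$. The law of $\mathsf G$ is invariant under orthogonal conjugation, because $X$ vanishes on $I$. By (H1) in dimension $\ell$, both $Z(T^1)_{ii}$ and $Z(T^0)_{ii}$ have $L^p$ norm $O(\sqrt\epsilon)$. By monotonicity, $Z_{ii}$ lies between them. ∎

### B.3 Bounded Degrees of Freedom

Let $\lambda>0$. Suppose that $V$ is bounded by a constant and that $n$ is large in terms of that constant. Keep the true $\delta$ and $T_B$, and let $T_A$ be any matrix making the triple admissible. We show that $\|Z_{ii}\|_{L^p}\lesssim1$.

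By duality, assume $\delta\le1/2$, so that $m\le2V$. Recall that $\operatorname{Tr}\beta=0$ and $\|\beta\|_F\le N\sigma$. Fix a constant $L\ge2V+8$ such that $L/2$ exceeds the threshold in Lemma 8. If $N<4L$, then $\|\beta\|\le1/2$ for large $n$, and (2.4) gives $\|Z\|\le1$.

Otherwise, put $\delta_+=L/N$ and $v_+=\delta_+(1-\delta_+)$. Choose a diagonal $T_+\succeq T_A$ with entries in $(0,1)$ and trace $L$. Choose $T_{B,+}$ so that $(\delta_+,T_{B,+})$ defines the same $Y$. Then $b_+=T_{B,+}-\delta_+$ satisfies
$$Ob_+O^\top=v_+\beta\big(1+(\delta_+-\delta)\beta\big)^{-1}.$$
For large $n$, this gives $\|b_+\|_F\le2L\sigma\le1$ and $|\operatorname{Tr}b_+|\le2L^2\sigma^2\le1$. The new triple is admissible, and
$$V_{B,+}=Nv_++(1-2\delta_+)\operatorname{Tr}b_+-\operatorname{Tr}b_+^2\ge3L/4-2\ge L/2.$$
Lemma 8 bounds $Z(T_+)_{ii}$.

Next, $W=\beta(1-\delta\beta)^{-1}$ satisfies $|\operatorname{tr}W|\le2m\sigma^2$ and $\|W\|_F\le2N\sigma$, so (H1) bounds $W_{ii}$. The claim follows from $-W=Z(0)\preceq Z\preceq Z(T_+)$.

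### B.4 Complex Ridges and General Vectors

Consider the original model, together with the modified models in which one diagonal entry of $A$ or $B_0$ is replaced by another positive number. Keep the original functions $\kappa,\rho,\delta$. Formula (2.4) and the block formula for $\mathcal Z$ remain valid, since they use only the scalar relation in (2.1). At real ridges the resulting triples are admissible, with $\Delta_*\ge\Delta-1$.

*Diagonal entries.* Let $Q=\lambda(\lambda+A^{1/2}BA^{1/2})^{-1}$, and let $t_i=(T_A)_{ii}$. By (2.4),
$$\frac{Q_{ii}}{1-t_i}=1+t_iZ_{ii},\qquad\frac{1-Q_{ii}}{t_i}=1-(1-t_i)Z_{ii}.$$
By the spectral theorem, $|Q_{ii}|$ and $|1-Q_{ii}|$ are at most a constant times their values at $|\lambda|$. Subtracting the two identities gives
$$|Z_{ii}(\lambda)|\lesssim1+|Z_{ii}(|\lambda|)|,\tag{B.5}$$
and the same holds for $\hat Z$.

Suppose that $\Delta$ is large and, without loss of generality, that $\arg\lambda\ge0$. Consider the region
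$$\{\xi:\ |\lambda|/2\le|\xi|\le2|\lambda|,\ \ 0\le\arg\xi\le\pi-\theta/2\}.$$
By Lemma 1(1), Lemma 8 and (B.5), the analytic $L^p$-valued function $\mathcal Z_{ii}(\xi)$ is $O(1)$ on this region and $O(\Delta^{-1/8})$ on its real side. The harmonic measure of that side, seen from $\lambda$, is bounded below in terms of $\theta$ alone. Since $\log\|\mathcal Z_{ii}(\xi)\|_{L^p}$ is subharmonic,
$$\|\mathcal Z_{ii}(\lambda)\|_{L^p}\lesssim\Delta^{-c},$$
with $c$ independent of $p$. This holds in the original and in the modified models.

*Off-diagonal entries.* Fix $i\ne j$. Modify the entry of $A$ or $B_0$ that corresponds to $j$, so that $\mathcal A_{jj}$ changes by some $h$ with $|h|\ge1/4$. This is possible because the corresponding entry of $T_A$ or $T_B$ can be brought arbitrarily close to either 0 or 1. Denote the modified matrix by $\mathcal Z^h$. The Sherman–Morrison formula gives
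$$\mathcal Z_{ij}^2=(h^{-1}-\mathcal Z_{jj})(\mathcal Z^h_{ii}-\mathcal Z_{ii}).$$
Hölder's inequality yields $\|\mathcal Z_{ij}\|_{L^p}\lesssim\Delta^{-c/2}$.

*General vectors.* The law of $\mathcal Z$ is invariant under conjugation by diagonal sign matrices. Insert independent random signs and apply Khintchine's inequality for quadratic Rademacher sums to the off-diagonal part. For $p\ge2$, this gives
$$\Lambda_p(\mathcal Z)\lesssim\max_{i,j}\|\mathcal Z_{ij}\|_{L^p}.$$
This proves the first assertion of Proposition 2.

The second assertion follows from the first if $\Delta$ is large. Otherwise $V$ is bounded by (2.2). Section B.3 and (B.5) then bound the diagonal entries of $Z$ by a constant in $L^p$, also after one entry of $A$ is modified. The last two steps, applied to the block $Z$, complete the proof. ∎

## Appendix C. Sanity Checks and Sharpness

### C.1 Recovering the Planar Formula

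Use $(\rho'-\rho)T_BT_B'=\rho'T_B'-\rho T_B$ and $\rho=(1-\delta)/(S\delta)$. They give
$$\operatorname{tr}[bb']=(1-\delta)(1-\delta')\,\frac{1/S'-1/S}{\rho'-\rho},\qquad \frac1\Gamma=N\,\frac{S\delta-S'\delta'}{S-S'}-\operatorname{Tr}[T_AT_A'],$$
as identities between meromorphic functions.

The mixed $R$-transform of [1] is the divided difference of $R_B$, and $R_B(-S\delta)=1/S$. Thus $SS'R_B[g,g']=(S-S')/(S\delta-S'\delta')$, and $\Gamma\operatorname{Tr}\tilde M$ is the coefficient $X_M$ of [1]. Inserting the Wishart transform $S=(1-N\delta/P)^{-1}$ gives $n=P-\operatorname{Tr}T_A^2$, which explains the name of $n$.

### C.2 Sharpness

In the first three examples, $A=e_1e_1^\top$, $\lambda=\lambda'=1$ and $t=(1+\kappa)^{-1}$.

**The crossed term is necessary.** Take $\Theta=xx^\top$ and $M=ww^\top$, with $x=e_1+e_2$ and $G_Aw=e_1-e_2$. The three terms of (4.8) contribute $0$, $2S^2t^2/n$ and $S^2t^2/n$. By Theorem 7, the ratio of the planar formula to the true mean tends to $2/3$ as $\varepsilon\to0$.

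**The rate $n^{-1/2}$ is optimal.** Let $B=1-h+hNoo^\top$, with $o$ uniform on the sphere and $h>0$ small. Take $\Theta=e_1e_1^\top$ and $M=e_2e_2^\top$. Then $\operatorname{Tr}[\Theta\mathcal G]=B_{12}^2/(1+B_{11})^2$. As $N\to\infty$, its mean tends to
$$\mathbb E\frac{h^2g_1^2g_2^2}{(2+h(g_1^2-1))^2}=\frac{h^2}4\big(1-2h+O(h^2)\big),$$
where $g_1,g_2$ are independent standard Gaussians.

On the deterministic side, $\delta=t/N$ and $S=\kappa$. The largest eigenvalue of $\beta/N$ tends to $u=Sh/(1+tSh)$, and $\operatorname{tr}\beta=0$ becomes $S(1-h)+u=1$. Hence, in the limit,
$$S=1+O(h^2),\qquad\frac1n=\frac{u^2}{1-t^2u^2}=h^2\big(1-h+O(h^2)\big).$$
It follows that $\operatorname{Tr}[\Theta\mathcal D]=t^2/n=\frac{h^2}4(1-h+O(h^2))$. The relative error is $h+O(h^2)\asymp n^{-1/2}$.

**The term $\iota/r_\Theta$ cannot be dropped.** In the same model, take $M=(1-e_1e_1^\top)/N$, so that $r_M=N-1$. Then $\operatorname{Tr}[\Theta\mathcal G]$ converges in law to $h^2g_1^2/(2+h(g_1^2-1))^2$. Its relative variance does not vanish as $h\to0$.

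**The term $1/N$ cannot be dropped.** Fix $N\ge3$ and $A\succ0$. Let $B_0=1+hB_1$ with $B_1$ non-scalar, and let $h\to0$ at a fixed real ridge. Then $n\to\infty$ and $Z=-\beta+O(h^2)$. For $\Theta=e_1e_1^\top$ and $M=e_2e_2^\top$, (H3) shows that the ratio of the mean to its equivalent tends to $N^2/((N-1)(N+2))$.

**Large $N$ cannot replace large $n$.** Let $A$ and $B_0$ be projections of rank $N/2$, and take $M=\Theta=A$. As $\lambda=\lambda'\downarrow0$, the variable $\operatorname{Tr}[\Theta\mathcal G]$ stays bounded almost surely, because $ABA$ is invertible on the range of $A$. However, (2.1) gives $\kappa^2=\lambda(1+2\kappa)$, so $S$ and $\operatorname{Tr}[\Theta\mathcal D]$ diverge. Here $n\asymp N\sqrt\lambda\to0$.
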